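# Near-Optimal Sampling of Incoherent Graph Signals on Planar and Minor-Free Networks via Resolvent Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the $m$ nodes from which a noisy $k$-bandlimited graph signal is best reconstructed is NP-hard. For $m$ close to $k$, the known guarantees deteriorate with $k$ or with the signal-to-noise ratio (SNR). We show that on planar graphs, and on all weighted graphs that exclude a fixed minor, the mean squared error (MSE) can be minimized within a factor $1+\epsilon$ in $O(N^4\log N)$ operations, for $N$ nodes and fixed $\epsilon$. We assume a low-pass Laplacian band with bounded smoothed coherence and few eigenvalues at the cutoff, a budget $m=O(k)$, and a well-conditioned prior obtained by Lipschitz filtering of uncorrelated inputs. The result holds for all such budgets, including $m=k$, when the SNR is bounded. It holds at every noise level when $m/k$ is bounded above one. The ratio $k/N$ may be arbitrarily small. The two spectral assumptions hold automatically on unweighted bounded-degree graphs with $k=\Omega(N)$. The main tool is a separator theorem for the Laplacian resolvent that is uniform in the cutoff and the edge weights. Unless P = NP, neither the excluded minor nor the structure of the prior can be dropped, and the running time cannot be polynomial in $1/\epsilon$.

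**Index Terms:** graph signal processing, sampling, approximation schemes, planar graphs, loop-erased random walks

## 1. Introduction

Let $\mathcal G$ be a network on $N$ nodes that carries a signal $\mathbf x\in\mathbb R^N$. Graph signal processing often models $\mathbf x$ as a combination of the $k$ smoothest Laplacian eigenvectors [3]. Such a signal is determined by $k$ suitable noiseless samples [4]. With noise, the choice of nodes matters greatly, and finding the $m$ nodes that minimize the reconstruction MSE is NP-hard [5].

Two families of methods have guarantees. Chamon and Ribeiro [2] analyzed greedy selection; see also [6]. Hashemi, Shafipour, Vikalo and Mateos [1] treated a randomized greedy rule and non-stationary signals, and demonstrated the rule on a road network. Their bound on the expected MSE is $\alpha\,\mathrm{OPT}+(1-\alpha)\mathrm{Tr}(\mathbf P)$, where $\mathbf P$ is the prior covariance. Here $\alpha\le1-1/e$, and the bound becomes vacuous as the SNR grows. The second family rounds a semidefinite relaxation. It attains $(1+\epsilon)\mathrm{OPT}$ when $m=\Omega(k/\epsilon+\epsilon^{-2}\log(1/\epsilon))$ [7, 8, 9]. At $m=k$, the budget studied in [1], the best known factor without a prior is $k$ [7, 10].

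These analyses apply to an arbitrary subspace and make no use of the graph. Graph structure has been exploited when the covariance or its inverse is sparse, for example on trees and on graphs of bounded treewidth [11, 12]. It also yields supermodularity for suitable sign patterns of the precision matrix [13]. A bandlimited signal has, in general, a dense and singular covariance with entries of both signs, so those results do not apply.

In this paper we show that planarity makes near-optimal sampling tractable. Theorem 3 gives a $(1+\epsilon)$-approximation of the MSE itself on graphs that exclude a fixed minor. It assumes an incoherent low-pass band with few eigenvalues at its edge, a filtered prior and $m=O(k)$, together with either bounded SNR or a fixed oversampling ratio. Under the same assumptions on the graph, band and prior, Corollary 1 gives $\alpha=1-\epsilon$ at $m=k$ for every SNR above a fixed constant. Theorem 4 gives hardness results that delimit the scheme.

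The plan of cutting a planar instance into small pieces goes back to Lipton and Tarjan [14]. Their separators have order $\sqrt N$ nodes, which can far exceed the number $k$ of degrees of freedom of the signal. We therefore separate the *resolvent* of the Laplacian. Theorem 1 shows that it is close to a block-diagonal matrix with blocks of bounded Frobenius norm, however many nodes they contain. The proof combines Fomin's identity for loop-erased walks [15] with Lee's separator theorem [16]. Counting intersections of paths to obtain spectral bounds on minor-free graphs is an idea from [17, 18]. Compression of inverse elliptic operators on Euclidean domains is studied in [19].

**Notation.** $\mathbf M_S$ consists of the rows of $\mathbf M$ indexed by $S$, and $\mathbf M_{SS}$ is the principal submatrix. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We count real arithmetic operations, and an eigendecomposition counts as $O(N^3)$ of them. Planar graphs have no $K_5$ minor.

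## 2. Preliminaries and Problem Statement

Let $\mathcal G$ be undirected, with $N\ge2$ nodes, nonnegative weights $\mathbf A$ and Laplacian $\mathbf L=\mathrm{diag}(\mathbf A\mathbf 1)-\mathbf A$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathbf L$. Fix a cutoff $\omega>0$ and let $k$ be the number of eigenvalues in $[0,\omega]$. The corresponding orthonormal eigenvectors are the columns of $\mathbf U\in\mathbb R^{N\times k}$, whose rows are $\mathbf u_i^\top$.

The signal is $\mathbf x=\mathbf U\bar{\mathbf x}$, where $\bar{\mathbf x}$ has mean zero and covariance $\mathbf P\succ0$. It is observed on a set $S$ in uncorrelated white noise of variance $\sigma^2$. The best linear estimator has error
$$\mathrm{MSE}(S)=\mathrm{Tr}\left(\mathbf P^{-1}+\sigma^{-2}\mathbf U_S^\top\mathbf U_S\right)^{-1}.\tag{1}$$
Given $1\le m\le N$, we wish to minimize (1) subject to $|S|\le m$. We write $O$ for a minimizer and $\mathrm{OPT}$ for the minimum.

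If $\mathbf x$ has covariance $\mathbf R\mathbf R^\top$, then
$$\mathrm{MSE}(S)=\Phi(\mathbf R,\mathbf R_S/\sigma),\qquad \Phi(\mathbf T,\mathbf Y):=\mathrm{Tr}\left(\mathbf T(\mathbf I+\mathbf Y^\top\mathbf Y)^{-1}\mathbf T^\top\right).\tag{2}$$
This formula also applies to signals that are not bandlimited.

Our central object is the normalized resolvent
$$\mathbf F=\omega(\mathbf L+\omega\mathbf I)^{-1}.$$
It is symmetric, satisfies $0\prec\mathbf F\preceq\mathbf I$, and has nonnegative entries and unit row sums. For a constant $\kappa\ge1$ we consider two conditions.

- **(C1) Incoherence and budget.** $(\mathbf F^2)_{ii}\le\kappa k/N$ for all $i$, and $m\le\kappa k$.
- **(C2) Filtered prior.** $\mathbf P=\mathbf Q\mathbf U^\top\mathbf D^2\mathbf U\mathbf Q$ and $\mathbf P\succeq\mathbf I/\kappa$. Here $\mathbf D$ is diagonal with $\|\mathbf D\|\le1$, and $\mathbf Q=\mathrm{diag}(q(\lambda_j/\omega))_{j\le k}$ for a $\kappa$-Lipschitz function $q:[0,1]\to[-1,1]$. Both $\mathbf D$ and $q$ are given.

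The eigenvalues of $\mathbf F$ on the band are at least $1/2$, so $\mathbf U\mathbf U^\top\preceq4\mathbf F^2$. Thus (C1) implies the usual coherence bound
$$\|\mathbf u_i\|^2\le4\kappa k/N.\tag{3}$$
Condition (C2) describes a low-pass filter driven by uncorrelated inputs, and implies $\mathbf P\preceq\mathbf I$. The signal is stationary if $\mathbf D=\mathbf I$. Otherwise $\mathbf P$ is in general not diagonal.

We measure the SNR per node by $s=k/(N\sigma^2)$. For $0<\gamma<1$, we measure crowding at the band edge by
$$t_\gamma=\min\big\{\#\{j:(1-\gamma)\omega<\lambda_j\le\omega\},\ \#\{j:\omega<\lambda_j<(1+\gamma)\omega\}\big\}.$$
Section 4 gives classes of graphs for which the coherence bound in (C1) holds and $t_\gamma/k$ is small.

We use four known results.

**Fomin's identity** [15]. Put $d_i=\sum_jA_{ij}$. Consider the walk that, at node $i$, stops with probability $\omega/(d_i+\omega)$ and moves to $j$ with probability $A_{ij}/(d_i+\omega)$. Started at $i$, it stops at $j$ with probability $F_{ij}$. Let $\mathrm{LE}(\pi)$ be the self-avoiding path obtained by erasing the loops of a walk $\pi$ in chronological order. Let $\pi,\pi'$ be independent walks from $i\ne i'$. Let $p(j,j')$ be the probability that they stop at $j$ and $j'$ respectively and that $\pi'$ avoids $\mathrm{LE}(\pi)$. Then, for $j\ne j'$,
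$$F_{ij}F_{i'j'}-F_{ij'}F_{i'j}=p(j,j')-p(j',j).\tag{4}$$

**Lee's separator theorem** [16]. For each $h$ there is $c_h\ge1$ with the following property. Take a finite family of connected node sets, with repetitions allowed, in a graph with no $K_h$ minor. Join two members when they intersect. If the resulting graph has $e$ edges, one can delete at most $c_h\sqrt e$ members so that each remaining component contains at most $2/3$ of the family.

**Cheeger's inequality** (see [20]). Given symmetric weights $w_{ij}\ge0$ on a set $X$, with loops allowed, put
$$\mathrm{vol}(Y)=\sum_{i\in Y,\,j\in X}w_{ij},\qquad\mathrm{cut}(Y)=\sum_{i\in Y,\,j\in X\setminus Y}w_{ij}.$$
The conductance of $Y$ is $\mathrm{cut}(Y)/\min\{\mathrm{vol}(Y),\mathrm{vol}(X\setminus Y)\}$. If some set has conductance at most $\phi$, a sweep over the second eigenvector of the normalized Laplacian finds a set of conductance at most $2\sqrt\phi$. Nodes of zero volume can go on either side.

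**Backward greedy elimination** [21, 22]. Suppose that $\mathbf U_S$ has rank $k$ and $k\le m\le|S|$. Repeatedly deleting the least useful node gives a set $S'\subseteq S$ of size $m$ with
$$\mathrm{Tr}(\mathbf U_{S'}^\top\mathbf U_{S'})^{-1}\le\frac{|S|-k+1}{m-k+1}\,\mathrm{Tr}(\mathbf U_S^\top\mathbf U_S)^{-1}.\tag{5}$$

## 3. A New Scheme for Sampling Graph Signals

Throughout this section, $\mathcal G$ has no $K_h$ minor. Its degrees and edge weights are unrestricted. We first partition the resolvent, then treat signals with a smooth spectrum, and finally pass to bandlimited signals.

### 3.1. Partitioning via loop-erased walks

Let $\mathbf H=\mathbf D_1\mathbf F\mathbf D_2$, where $\mathbf D_1$ and $\mathbf D_2$ are nonnegative diagonal matrices. For a node set $X$, define its *mass* by $\mu(X)=\|\mathbf H_{XX}\|_F^2$. Give $X$ the weights $w_{ij}=H_{ij}^2+H_{ji}^2$. Then $\mathrm{vol}(X)=2\mu(X)$, and $\mathrm{cut}(Y)$ is the mass lost when $X$ is split into $Y$ and $X\setminus Y$.

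These weights typically form a complete graph. Nevertheless, they admit separators of the same order as a planar graph.

**Proposition 1.** *Suppose that $\|\mathbf H\|\le1$ and $\mu:=\mu(X)\ge(40c_h)^2$. Then some $Y\subset X$ satisfies $\mathrm{cut}(Y)\le c_h\sqrt\mu$ and $\mu/2\le\mathrm{vol}(Y)\le3\mu/2$.*

*Proof.* For independent walks $\pi,\pi'$ from $i,i'$, we claim that
$$\Pr\big[\pi\text{ stops at }j,\ \pi'\text{ stops at }j',\ \mathrm{LE}(\pi)\cap\mathrm{LE}(\pi')\ne\emptyset\big]\le F_{ij'}F_{i'j}.\tag{6}$$
If $i=i'$ or $j=j'$, the right side equals $F_{ij}F_{i'j'}$ and the claim is trivial. Otherwise, the left side is at most $F_{ij}F_{i'j'}-p(j,j')$. By (4), this equals $F_{ij'}F_{i'j}-p(j',j)$, which proves (6).

To each self-avoiding path $\xi$ in $\mathcal G$ from $i\in X$ to $j\in X$, assign the weight
$$a(\xi)=(\mathbf D_1)_{ii}^2\,(\mathbf D_2)_{jj}^2\,F_{ij}\,\Pr[\mathrm{LE}(\pi)=\xi],$$
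where $\pi$ starts at $i$. One-node paths are included, and paths may leave $X$. The paths from $i$ to $j$ have total weight $H_{ij}^2$, so all paths together have weight $\mu$. By (6),
$$\sum_{\xi\cap\xi'\ne\emptyset}a(\xi)a(\xi')\le\sum_{i,i',j,j'\in X}H_{ij}H_{i'j'}H_{ij'}H_{i'j}=\mathrm{Tr}\big((\mathbf H_{XX}\mathbf H_{XX}^\top)^2\big)\le\mu.\tag{7}$$

Discard the paths of weight zero and take $\lceil r\,a(\xi)\rceil$ copies of each remaining path, for a large integer $r$. This family has $r\mu+O(1)$ members as $r\to\infty$. By (7), its intersection graph has at most $r^2\mu/2+O(r)\le r^2\mu$ edges. Put $z=c_h\sqrt\mu$, so that $z\le\mu/40$. By Lee's theorem, we can delete at most $rz$ copies so that every component has at most $0.7r\mu$ members.

Call a path *dead* if all its copies were deleted, and *live* otherwise. The dead paths have total weight at most $z$. The surviving copies of a live path lie in one component. The live paths belonging to any one component have weight at most $0.7\mu+z$.

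Different components cover disjoint node sets. Partition $X$ into classes according to the component that covers each node, and make each uncovered node a singleton class. A path whose endpoints lie in different classes is dead. Hence every union of classes has cut at most $z$.

The volume of a class is the weight of the paths that start in it plus the weight of those that end in it. This is at most $2(0.7\mu+z)+2z\le3\mu/2$. If some class has volume at least $\mu/2$, take it as $Y$. Otherwise, add classes to $Y$ until its volume first reaches $\mu/2$. ∎

The paths are needed only in the proof. Ordinary spectral bisection finds the partition.

> **Algorithm 1: Resolvent Partition**
>
> **Input:** $\mathbf H$ and $\delta\in(0,1)$. Put $C_h=40^4c_h^2$.
>
> 1. Start with a single part containing all nodes.
> 2. While some part $X$ has $\mu(X)>C_h\delta^{-4}\|\mathbf H\|^2$, split it by a Cheeger sweep for the weights $w_{ij}$ on $X$.
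> 3. Return the partition.

Write $[\mathbf M]$ for the block-diagonal part of a matrix $\mathbf M$ with respect to this partition.

**Theorem 1 (resolvent separators).** *Let $\mathcal G$ be a weighted graph with no $K_h$ minor, let $\omega>0$, and let $\mathbf H=\mathbf D_1\mathbf F\mathbf D_2$ with $\mathbf D_1,\mathbf D_2$ nonnegative and diagonal. In $O(N^4)$ operations, Algorithm 1 returns a partition with*
$$\|\mathbf H-[\mathbf H]\|_F^2\le\delta\|\mathbf H\|_F^2,\qquad\|\mathbf H_{XX}\|_F^2\le C_h\delta^{-4}\|\mathbf H\|^2\quad\text{for every part }X.$$

*Proof.* The case $\mathbf H=0$ is trivial, so normalize $\|\mathbf H\|=1$. Put $\mu_0=C_h\delta^{-4}$. By Proposition 1, a part of mass $\mu>\mu_0$ contains a set of conductance at most $2c_h/\sqrt\mu$. The sweep therefore finds one of conductance at most $\sqrt{8c_h}\,\mu^{-1/4}$. There are fewer than $N$ splits, each costing $O(N^3)$.

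We use the usual charging argument for recursive bisection. Charge each cut to the nodes on its side of smaller volume, in proportion to their volumes. Node $i$ pays at most $\sqrt{8c_h}\,\mu^{-1/4}\,\mathrm{vol}_i$, where $\mathrm{vol}_i$ is its volume before any split.

The charged side has volume at most $\mu$, hence mass at most $\mu/2$. So the masses at which a given node is charged all exceed $\mu_0$, and they at least halve from one charge to the next. Since $\sum_{j\ge0}2^{-j/4}<7$ and $\sum_i\mathrm{vol}_i=2\|\mathbf H\|_F^2$, the total loss is at most
$$14\sqrt{8c_h}\,\mu_0^{-1/4}\|\mathbf H\|_F^2\le\delta\|\mathbf H\|_F^2.\qquad∎$$

### 3.2. Sampling via a block-diagonal surrogate

We now consider signals with covariance $\mathbf R\mathbf R^\top$, where
$$\mathbf R=\mathbf F\,b(\mathbf F)\,\mathbf D,\qquad(\mathbf F^2)_{ii}\le\rho\sigma^2\quad\text{for all }i.\tag{8}$$
Here $b:[0,1]\to\mathbb R$ is $\ell$-Lipschitz with $b(0)=0$, and $\mathbf D$ is diagonal with $\|\mathbf D\|\le1$. Examples are the heat filter $\mathbf R=e^{-\mathbf L/\omega}$ and the Matérn filters $\mathbf R=\mathbf F^a$ with $a\ge2$. Dividing $b$ and $\sigma$ by $\ell$ divides every MSE by $\ell^2$ and replaces $\rho$ by $\rho\ell^2$. We may thus assume that $\ell=1$ and $\rho\ge1$.

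The MSE tolerates two kinds of perturbation: those of small Frobenius norm and those of small rank.

**Proposition 2.** *Let $\|\mathbf T\|,\|\mathbf T'\|\le1$, and let $\mathbf Y-\mathbf Y'=\mathbf Y_1+\mathbf Y_2$ with $\mathrm{rank}\,\mathbf Y_1\le r$. Then*
$$|\Phi(\mathbf T,\mathbf Y)-\Phi(\mathbf T',\mathbf Y')|\le(\|\mathbf T\|_F+\|\mathbf T'\|_F)\left(\|\mathbf T-\mathbf T'\|_F+\sqrt{2r}+\|\mathbf Y_2\|_F\right).$$

*Proof.* Put $\mathbf X=(\mathbf I+\mathbf Y^\top\mathbf Y)^{-1}$ and define $\mathbf X'$ likewise. The difference to be bounded is
$$\mathrm{Tr}\big((\mathbf T-\mathbf T')\mathbf X(\mathbf T+\mathbf T')^\top\big)+\mathrm{Tr}\big(\mathbf T'^\top\mathbf T'(\mathbf X-\mathbf X')\big).$$
By Cauchy–Schwarz, it suffices to show that $\|\mathbf X-\mathbf X'\|_F\le\sqrt{2r}+\|\mathbf Y_2\|_F$. We have
$$\mathbf X-\mathbf X'=\mathbf X\big((\mathbf Y'-\mathbf Y)^\top\mathbf Y'+\mathbf Y^\top(\mathbf Y'-\mathbf Y)\big)\mathbf X'.$$
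Since $\|\mathbf Y\mathbf X\|,\|\mathbf Y'\mathbf X'\|\le1/2$, this matrix has Frobenius norm at most $\|\mathbf Y-\mathbf Y'\|_F$. It also has spectral norm at most $1$ and rank at most $2\,\mathrm{rank}(\mathbf Y-\mathbf Y')$. Apply the first bound to the pair $\mathbf Y',\ \mathbf Y'+\mathbf Y_2$, and the other two to the pair $\mathbf Y'+\mathbf Y_2,\ \mathbf Y$. ∎

Partitioning $\mathbf F$ alone would approximate only its typical rows, and the optimal set could consist entirely of atypical ones. Algorithm 2 therefore reweights the rows, using the doubling technique of [23]. Reweighting can inflate the spectral norm. To prevent this, the algorithm discards a set $Z$ of overloaded columns, whose effect has approximately low rank.

> **Algorithm 2: Separator Scheme for Graph Sampling**
>
> **Input:** the model (8), a budget $m$, and $\eta\in(0,1)$.
>
> Put $n=m+\mathrm{Tr}(\mathbf F^2)$ and $d=\lceil2C_h\eta^{-22}\rceil$. Start with equal node weights $\nu_i$. Repeat Steps 1–6 for $T=\lceil\eta^{-2}\log_2N\rceil$ rounds.
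>
> 1. Rescale the weights so that $\sum_i\nu_i=n$. Put $Z=\{j:\sigma^{-2}\sum_i\nu_iF_{ij}>\eta^{-4}\}$. Let $\boldsymbol\Pi$ be the coordinate projector onto the complement of $Z$.
> 2. Run Algorithm 1 on $\mathbf H=(\mathbf I+\sigma^{-2}\mathrm{diag}\,\boldsymbol\nu)^{1/2}\mathbf F\boldsymbol\Pi$ with $\delta=\eta^4$.
> 3. Put $\mathbf E=\mathbf F\boldsymbol\Pi-[\mathbf F\boldsymbol\Pi]$. Call node $i$ *good* if row $i$ of $\mathbf E$ has norm at most $\eta\sigma$, and *bad* otherwise.
> 4. Put $\mathbf F_0=\boldsymbol\Pi[\mathbf F]\boldsymbol\Pi$ and $\mathbf B_0=\tilde b(\mathbf F_0)$, where $\tilde b(t)=b(t)\mathbf 1_{t>\eta}$. Put $\mathbf R_0=[\mathbf F\boldsymbol\Pi]\mathbf B_0\mathbf D$. In an orthonormal basis of the row space of each block of $\mathbf R_0$, round the coordinates of the rows to multiples of $\eta\sigma/\sqrt d$. Call the result $\mathbf R_1$.
> 5. Minimize $\mathrm{MSE}_0(S):=\Phi(\mathbf R_0,(\mathbf R_1)_S/\sigma)$ over sets of at most $m$ good nodes having at most $\lceil d/\eta\rceil$ nodes in each part. Record a minimizer.
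> 6. Double the weights of the bad nodes.
>
> **Output:** the recorded set with the smallest true MSE.

**Theorem 2.** *Let $\mathcal G$ be a weighted graph with no $K_h$ minor, and let the signal satisfy (8). For every $\epsilon>0$, Algorithm 2 with a suitable $\eta$ returns a set $S$ with $|S|\le m$ and*
$$\mathrm{MSE}(S)\le\mathrm{OPT}+\epsilon\big(m+\mathrm{Tr}(\mathbf F^2)\big).$$
*It uses at most $CN^4\log N$ operations, where $C$ depends only on $h,\ell,\rho,\epsilon$.*

*Proof.* In the error estimates, the constants in $O(\cdot)$ depend only on $\rho$. We first analyze one round.

*The partition.* Put $\psi_j=\sigma^{-2}\sum_i\nu_iF_{ij}$. Since $\sum_j\psi_j=n/\sigma^2$, we have $|Z|\le\eta^4n/\sigma^2$. By (8),
$$\sum_{j\in Z}(\mathbf F^2)_{jj}\le\rho\eta^4n.\tag{9}$$
Each row of $\mathbf F$ is a probability vector, so Jensen's inequality gives, for every $\mathbf y$,
$$\|\mathbf H\mathbf y\|^2=\|\mathbf F\boldsymbol\Pi\mathbf y\|^2+\sigma^{-2}\sum_i\nu_i(\mathbf F\boldsymbol\Pi\mathbf y)_i^2\le\|\mathbf y\|^2+\sum_{j\notin Z}\psi_jy_j^2.$$
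Thus $\|\mathbf H\|^2\le2\eta^{-4}$. Also $\|\mathbf H\|_F^2\le\mathrm{Tr}(\mathbf F^2)+\rho n\le2\rho n$. Theorem 1 now yields
$$\|\mathbf H_{XX}\|_F^2\le2C_h\eta^{-20},\qquad\sum_i(1+\nu_i/\sigma^2)\,\|\mathbf E_{\{i\}}\|^2\le2\rho\eta^4n.\tag{10}$$
In particular, $\|\mathbf E\|_F^2\le2\rho\eta^4n$, and the bad nodes carry at most a fraction $2\rho\eta^2$ of the total weight.

*The surrogate.* We have $\mathbf F-\mathbf F_0=(\mathbf F-\boldsymbol\Pi\mathbf F\boldsymbol\Pi)+\boldsymbol\Pi\mathbf E$, and the two terms have disjoint supports. By (9) and (10),
$$\|\mathbf F-\mathbf F_0\|_F^2\le4\rho\eta^4n.$$
Both $\mathbf F$ and $\mathbf F_0$ are symmetric with spectrum in $[0,1]$. If $\mathbf F\mathbf y=t\mathbf y$ and $\mathbf F_0\mathbf y'=t'\mathbf y'$, then
$$\mathbf y^\top\big(b(\mathbf F)-b(\mathbf F_0)\big)\mathbf y'=(b(t)-b(t'))\,\mathbf y^\top\mathbf y'.$$
Summing squares over two eigenbases gives the standard bound $\|b(\mathbf F)-b(\mathbf F_0)\|_F\le\|\mathbf F-\mathbf F_0\|_F$.

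Let $\mathbf J$ be the part of the singular value decomposition of $b(\mathbf F)-b(\mathbf F_0)$ with singular values above $\eta$. Since $\|b(\mathbf F_0)-\mathbf B_0\|\le\eta$, we can write $b(\mathbf F)-\mathbf B_0=\mathbf J+\mathbf J'$, where
$$\mathrm{rank}\,\mathbf J\le4\rho\eta^2n,\qquad\|\mathbf J\|_F^2\le4\rho\eta^4n,\qquad\|\mathbf J'\|\le2\eta.$$
Because $\boldsymbol\Pi\mathbf B_0=\mathbf B_0$,
$$\mathbf R-\mathbf R_0=\mathbf F\mathbf J\mathbf D+(\mathbf F\mathbf J'+\mathbf E\mathbf B_0)\mathbf D.\tag{11}$$

As $\|\mathbf F\|_F\le\sqrt n$, identity (11) gives $\|\mathbf R-\mathbf R_0\|_F=O(\eta\sqrt n)$. The first term of (11) has rank $O(\eta^2n)$. At a good node, the row of the second term has norm at most $2\eta\sqrt\rho\,\sigma+\eta\sigma$.

The entries of $\mathbf F_0$ are dominated by those of $\mathbf H$. By (10), each block of $\mathbf F_0$ therefore has at most $d$ eigenvalues above $\eta$. Hence each block of $\mathbf R_0$ has rank at most $d$, and the rounding in Step 4 moves each row by at most $\eta\sigma$.

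Both $\mathbf R$ and $\mathbf R_0$ have spectral norm at most $1$ and Frobenius norm at most $\sqrt n$. Proposition 2 now shows that every set $S$ of at most $m$ good nodes satisfies
$$|\mathrm{MSE}(S)-\mathrm{MSE}_0(S)|=O(\eta n).\tag{12}$$

*Solving the surrogate.* The matrices $\mathbf R_0$ and $\mathbf R_1$ are block diagonal. So $\mathrm{MSE}_0(S)$ is a sum over the parts $X$ of terms that depend only on $S\cap X$. Each term lies in $[0,d]$.

The rows of $\mathbf R_0$ have norm at most $\sqrt\rho\,\sigma$. Each block of $\mathbf R_1$ thus has at most $(2\sqrt{\rho d}/\eta+3)^d$ distinct rows. The term for $X$ depends only on how many rows of each kind are chosen. For each part and each cardinality up to $\lceil d/\eta\rceil$, we can therefore find the best choice among a bounded number of candidates. A knapsack dynamic program then distributes the budget $m$ among the parts. This solves Step 5 exactly, within the claimed running time.

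The cap in Step 5 costs little. A set of size at most $m$ exceeds it in at most $\eta m/d$ parts, and emptying these parts raises $\mathrm{MSE}_0$ by at most $\eta m$. By (12), the recorded set $S$ satisfies
$$\mathrm{MSE}(S)\le\mathrm{MSE}(O\setminus B)+O(\eta n),$$
where $B$ is the set of bad nodes. Deleting a sample amounts to replacing a row of the second argument of $\Phi$ by zero. Proposition 2 therefore gives
$$\mathrm{MSE}(S)\le\mathrm{OPT}+O(\eta n)+2\sqrt{2n\,|O\cap B|}.\tag{13}$$

*Choosing a round.* Ignore the rescaling and start all weights at $1$. Each round multiplies the total weight by at most $1+2\rho\eta^2$. A node that is bad in $r$ rounds thus satisfies $2^r\le N(1+2\rho\eta^2)^T$, which gives $r\le4\rho\eta^2T$. By averaging, some round has $|O\cap B|\le4\rho\eta^2m$. In that round, (13) reads $\mathrm{MSE}(S)\le\mathrm{OPT}+O(\eta n)$. Choosing $\eta$ small enough completes the proof. ∎

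### 3.3. Performance guarantees for bandlimited signals

Theorem 2 requires a bounded SNR. To reach arbitrarily small noise levels, we solve a regularized problem and then remove the regularization with a few extra samples. Put
$$\mathbf v_i=\sqrt{N/k}\;\mathbf u_i,\qquad\mathbf M(S)=\sum_{i\in S}\mathbf v_i\mathbf v_i^\top.$$
The next proposition adapts the barrier method of [24] to selection without repetition.

**Proposition 3.** *Let $0<\tau\le1/2$, let $S_1$ be any node set, and put $\Gamma=(1-\tau)^{-1}\mathrm{Tr}(\tau\mathbf I+\mathbf M(S_1))^{-1}$. One can greedily add at most $\lceil2\tau(k+\Gamma)\rceil$ nodes to $S_1$ to obtain a set $S_2$ with $\mathrm{Tr}\,\mathbf M(S_2)^{-1}\le\Gamma$.*

*Proof.* Put $\mathbf C(S,c)=\mathbf M(S)+c\,\mathbf M(S^c)$, and note that $\mathbf M(S)+\mathbf M(S^c)=(N/k)\mathbf I$. We maintain $\mathbf C(S,c)\succ0$ and $\mathrm{Tr}\,\mathbf C(S,c)^{-1}\le\Gamma$. This holds initially for $S=S_1$ and $c=\tau k/N$, because then $\mathbf C(S,c)\succeq(1-\tau)(\tau\mathbf I+\mathbf M(S_1))$.

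If $c=0$ or $S$ contains all nodes, we are done. Otherwise, put
$$\beta=\frac{k}{2N(k+\Gamma)},\qquad c'=\max\{0,c-\beta\},\qquad\mathbf W=\mathbf M(S^c).$$
Then $(c-c')\mathbf W\preceq\mathbf I/(2\Gamma)\preceq\mathbf C(S,c)/2$. So $\mathbf X=\mathbf C(S,c')^{-1}$ is positive definite and $\mathrm{Tr}\,\mathbf X\le2\Gamma$. By convexity,
$$\mathrm{Tr}\,\mathbf X-\mathrm{Tr}\,\mathbf C(S,c)^{-1}\le\beta\,\mathrm{Tr}(\mathbf X^2\mathbf W).$$

Moving a node $i\notin S$ into $S$ adds $(1-c')\mathbf v_i\mathbf v_i^\top$ to $\mathbf C(S,c')$. By the matrix inversion lemma, this lowers the trace of the inverse by at least $\mathbf v_i^\top\mathbf X^2\mathbf v_i/(2+\mathbf v_i^\top\mathbf X\mathbf v_i)$. The largest of these ratios is at least the ratio of the sums, which is at least
$$\frac{\mathrm{Tr}(\mathbf X^2\mathbf W)}{2N+2\Gamma N/k}=\beta\,\mathrm{Tr}(\mathbf X^2\mathbf W).$$
The best node therefore restores the invariant at $c'$. The parameter $c$ reaches zero after $\lceil\tau k/(N\beta)\rceil=\lceil2\tau(k+\Gamma)\rceil$ steps. ∎

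We can now state the main result.

**Theorem 3.** *For all $\kappa\ge1$ and $\epsilon\in(0,1)$ there are $\theta>0$ and $s_0\ge1$, depending only on $\kappa$ and $\epsilon$, with the following property. Let $\mathcal G$ be a weighted graph with no $K_h$ minor. Suppose that (C1) holds and that $t_\gamma\le\theta k$ for some $\gamma\in(0,1)$. Assume one of the following:*

1. *(C2) holds and $s\le\kappa$.*
2. *(C2) holds and $m\ge(1+1/\kappa)k$. The noise level is arbitrary.*
3. *$m\ge(1+1/\kappa)k$ and $s\,\lambda_{\min}(\mathbf P)\ge s_0$. The prior is otherwise arbitrary.*

*Then a deterministic algorithm finds a set $S$ with $|S|\le m$ and*
$$\mathrm{MSE}(S)\le(1+\epsilon)\,\mathrm{OPT}$$
*in at most $CN^4\log N$ operations, where $C$ depends only on $h,\kappa,\gamma,\epsilon$.*

*Proof. Case 1.* By (3), the matrix inverted in (1) has trace at most $\kappa k+4\kappa sm\le5\kappa^3k$. The inequality between the arithmetic and harmonic means gives
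$$\mathrm{OPT}\ge k/(5\kappa^3).\tag{14}$$

The signal has covariance $\mathbf R\mathbf R^\top$ with $\mathbf R=\mathbf U\mathbf Q\mathbf U^\top\mathbf D$. We soften the band edge. Extend $q$ by the constant $q(1)$ on $[1,\infty)$. Choose the interval $[1-\gamma,1]$ or $[1,1+\gamma]$ according to which count attains $t_\gamma$. Let $\chi$ equal $1$ to the left of this interval, equal $0$ to its right, and be linear on it. Put $\mathbf R'=(\chi q)(\mathbf L/\omega)\,\mathbf D$.

Then $\|\mathbf R'\|\le1$, and $\mathbf R-\mathbf R'$ has norm at most $1$ and rank at most $\theta k$. For $\theta\le1$, we also have $\|\mathbf R\|_F\le\sqrt k$ and $\|\mathbf R'\|_F\le\sqrt{2k}$. By Proposition 2, the MSEs of the two models differ by at most $(1+\sqrt2)^2\sqrt\theta\,k\le6\sqrt\theta\,k$ on every set.

We have $\mathbf R'=\mathbf Fb(\mathbf F)\mathbf D$, where $b(0)=0$ and $b(t)=t^{-1}(\chi q)(1/t-1)$ for $t>0$. This function vanishes on $[0,1/3]$, and its Lipschitz constant is bounded in terms of $\kappa$ and $\gamma$. By (C1), condition (8) holds with $\rho=\kappa^2$, and $m+\mathrm{Tr}(\mathbf F^2)\le2\kappa k$. Theorem 2, applied to $\mathbf R'$ with accuracy $\epsilon'$, yields
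$$\mathrm{MSE}(S)\le\mathrm{OPT}+12\sqrt\theta\,k+2\kappa\epsilon'k.$$
Take $\sqrt\theta\le\epsilon/(120\kappa^3)$ and $\epsilon'=\epsilon/(20\kappa^4)$, and apply (14).

*Case 3.* Let $\tau$ be small in terms of $\kappa$ and $\epsilon$. Put $s_0=1/\tau$ and $g(S)=\mathrm{Tr}(\tau\mathbf I+\mathbf M(S))^{-1}$. Since $s\,\mathrm{MSE}(S)=\mathrm{Tr}((s\mathbf P)^{-1}+\mathbf M(S))^{-1}$,
$$g(S)\le s\,\mathrm{MSE}(S)\le\mathrm{Tr}\,\mathbf M(S)^{-1},\tag{15}$$
where the last term is infinite if $\mathbf M(S)$ is singular.

The function $\tau g$ is the MSE for the prior $\mathbf I$ at SNR $1/\tau$. Apply Case 1 to it, with parameter $\max\{\kappa,1/\tau\}$ and accuracy $\tau$. This gives a set $S_1$ with $|S_1|\le m$ and
$$g(S_1)\le(1+\tau)\min_{|S|\le m}g(S)\le(1+\tau)\,s\,\mathrm{OPT}.\tag{16}$$
Applying (5) to the set of all nodes shows that $\min g\le k^2/(m-k)\le\kappa k$. Hence $g(S_1)\le2\kappa k$.

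Suppose first that $k<\tau^{-1/2}$. The smallest eigenvalue of $\tau\mathbf I+\mathbf M(S_1)$ is at least $1/g(S_1)$, and $\tau g(S_1)\le2\kappa\sqrt\tau$. Therefore
$$\mathbf M(S_1)\succeq(1-2\kappa\sqrt\tau)(\tau\mathbf I+\mathbf M(S_1)),$$
and we take $S=S_1$.

Now suppose that $k\ge\tau^{-1/2}$, and apply Proposition 3. Since $\Gamma\le4\kappa k$, it adds at most $10\kappa\tau k+1\le11\kappa\sqrt\tau\,k$ nodes. If the budget is now exceeded, return to $m$ nodes by backward elimination. Let $S$ be the resulting set. By (5), the elimination costs a factor of at most $1+11\kappa^2\sqrt\tau$.

In both situations, $\mathrm{Tr}\,\mathbf M(S)^{-1}\le(1+O(\kappa^2\sqrt\tau))\,g(S_1)$, with an absolute constant. For small $\tau$, the claim follows from (15) and (16).

*Case 2.* If $s\ge\kappa s_0$, use Case 3. Otherwise use Case 1 with parameter $\kappa s_0$.

Finally, let $\theta$ be the smallest of the values required by the three applications of Case 1. ∎

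At the critical budget, we obtain the guarantee of [1] with $\alpha$ arbitrarily close to one, however high the SNR.

**Corollary 1.** *Let $\mathcal G$ have no $K_h$ minor, let $m=k$ and $s\ge1/\kappa$, and let $\epsilon\in(0,1)$. Assume (C1), (C2) and $t_\gamma\le\theta k$, for a sufficiently small $\theta=\theta(\kappa,\epsilon)$. Then, within a running time of the form given in Theorem 3, one can find $S$ with $|S|\le k$ and*
$$\mathrm{MSE}(S)\le(1-\epsilon)\,\mathrm{OPT}+\epsilon\,\mathrm{Tr}(\mathbf P).$$

*Proof.* Suppose first that $s\ge(2\kappa/\epsilon)^2$, and put $j=\lfloor k/\sqrt s\rfloor$. By (5), backward elimination down to $\min\{N,k+j\}$ nodes gives an MSE of at most $k/\sqrt s$. Each further deletion changes the error covariance by a rank-one matrix of norm at most $\|\mathbf P\|\le1$. We thus obtain $k$ nodes with MSE at most $2k/\sqrt s\le\epsilon k/\kappa\le\epsilon\,\mathrm{Tr}(\mathbf P)$.

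For smaller $s$, we bound $\mathrm{Tr}(\mathbf P)-\mathrm{OPT}$ from below. Let $|S|\le k/2$, let $\boldsymbol\Sigma$ be the inverse in (1), and put $\mathbf W=\mathbf I-\mathbf U_S^\top\mathbf U_S$. On $\ker\mathbf U_S$, which has dimension at least $k/2$, the matrix $\mathbf W$ is the identity. Every unit vector $\mathbf y$ in this kernel satisfies
$$\mathbf y^\top\boldsymbol\Sigma\mathbf y\ge1/(\mathbf y^\top\mathbf P^{-1}\mathbf y)\ge1/\kappa.$$
Hence $\mathrm{Tr}(\boldsymbol\Sigma^2\mathbf W)\ge k/(2\kappa^2)$. The best new node lowers the MSE by
$$\max_{i\notin S}\frac{\mathbf u_i^\top\boldsymbol\Sigma^2\mathbf u_i}{\sigma^2+\mathbf u_i^\top\boldsymbol\Sigma\mathbf u_i}\ge\frac{\mathrm{Tr}(\boldsymbol\Sigma^2\mathbf W)}{N\sigma^2+k}\ge\frac1{4\kappa^3}.$$
It follows that $\mathrm{Tr}(\mathbf P)-\mathrm{OPT}\ge k/(8\kappa^3)\ge\mathrm{OPT}/(8\kappa^3)$. Now apply Case 1 of Theorem 3 with parameter $(2\kappa/\epsilon)^2$ and accuracy $\epsilon/(8\kappa^3)$. ∎

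## 4. Scope of the Guarantees

We first verify the spectral hypotheses for two classes of graphs. The first has bounded degrees and a band that occupies a fixed fraction of the spectrum, as in the road-network experiment of [1]. The second allows arbitrarily narrow bands.

**Proposition 4.** *Let $\mathcal G$ be unweighted, with maximum degree at most $\Delta\ge1$, and let $\theta>0$.*

*(a) If $k\ge N/\kappa$, then $(\mathbf F^2)_{ii}\le\kappa k/N$ for all $i$. Moreover, $t_\gamma\le\theta k$ whenever $2\gamma<(2\Delta)^{-\kappa^2/\theta^2}$.*

*(b) Suppose that $\mathcal G$ has no $K_h$ minor and that $(e^{-t\mathbf L})_{ii}\le c\,(1/t+1/N)$ for all $i$ and $t>0$, as on a square grid. Then there is $\kappa=\kappa(h,\Delta,c)$ such that $(\mathbf F^2)_{ii}\le\kappa k/N$ for every cutoff. In each interval $[\omega_0,2\omega_0]$, the cutoffs with $t_\gamma>\theta k$ have measure at most $25\kappa\gamma/\theta$ with respect to $d\omega/\omega$.*

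*Proof.* (a) The first claim follows from $\mathbf F\preceq\mathbf I$. For the second, we use an integrality argument in the spirit of [25, 26]. All eigenvalues lie in $[0,2\Delta]$, so $t_\gamma=0$ if $\omega\ge2\Delta$. Assume that $\omega<2\Delta$.

Consider the product of $\lambda_i-\lambda_j$ over all ordered pairs $(i,j)$ with $\lambda_i\ne\lambda_j$. It is a nonzero algebraic integer, fixed by the Galois group of the characteristic polynomial of $\mathbf L$. It is therefore a nonzero integer.

Every factor has modulus at most $2\Delta$. If $t_\gamma>\theta k$, then at least $(\theta N/\kappa)^2$ factors, coming from pairs on opposite sides of $\omega$, have modulus at most $2\gamma\cdot2\Delta$. This gives
$$1\le(2\gamma)^{(\theta N/\kappa)^2}(2\Delta)^{N^2},$$
which contradicts the choice of $\gamma$.

(b) The identity $\mathbf F^2=\omega^2\int_0^\infty te^{-\omega t}e^{-t\mathbf L}\,dt$ gives $(\mathbf F^2)_{ii}\le c(\omega+1/N)$. Kelner, Lee, Price and Teng [18] proved that $\lambda_j\le c'j/N$ for all $j$, where $c'$ depends only on $h$ and $\Delta$. If $k<N$, then $\omega<\lambda_{k+1}\le2c'k/N$, and the coherence bound follows. If $k=N$, it is trivial.

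Write $k(\omega)$ for the bandwidth at cutoff $\omega$. At cutoff $\omega_0$, each eigenvalue up to $4\omega_0$ contributes at least $1/25$ to $\mathrm{Tr}(\mathbf F^2)$. Hence $k(4\omega_0)\le25\kappa k(\omega_0)$. A given eigenvalue lies in $(\omega,(1+\gamma)\omega)$ for a set of cutoffs of measure at most $\gamma$. Therefore
$$\int_{\omega_0}^{2\omega_0}t_\gamma\,\frac{d\omega}\omega\le25\kappa\gamma\,k(\omega_0).$$
Since $k(\omega)\ge k(\omega_0)$ on this interval, Markov's inequality completes the proof. ∎

Next we show that the structural hypotheses cannot simply be removed.

**Theorem 4.** *Consider Case 1 of Theorem 3 with $\kappa=4$ and $k=N$, so that $t_\gamma=0$. Let the signal covariance be given in the node domain. There is $\epsilon_0>0$ such that the following hold.*

*(a) If $\mathcal G$ may be any cubic graph, it is NP-hard to approximate $\mathrm{OPT}$ within $1+\epsilon_0$, even for stationary signals.*

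*(b) The same factor is NP-hard when $\mathcal G$ is a path, if (C2) is weakened to $\mathbf I/4\preceq\mathbf P\preceq\mathbf I$.*

*(c) On planar cubic graphs, with (C2) in force, no $(1+\epsilon)$-approximation runs in time polynomial in $N$ and $1/\epsilon$, unless P = NP.*

*Proof.* Let $\mathcal G$ be cubic. Take $\omega=6$, $\sigma^2=1/2$, and the covariance $\mathbf K=(\mathbf I+\tau\mathbf A)/2$ with $0<\tau\le1/6$. Since $\mathbf A=3\mathbf I-\mathbf L$, conditions (C1) and (C2) hold with $\kappa=4$, $\mathbf D=\mathbf I$ and $q(x)=\sqrt{(1+\tau(3-6x))/2}$. Also $s=2$.

The MSE decreases as $S$ grows, so we may assume that $|S|=m$. Let $e(S)$ be the number of edges inside $S$. We have
$$\mathrm{MSE}(S)=\mathrm{Tr}\,\mathbf K-\mathrm{Tr}\big((\mathbf K_{SS}+\sigma^2\mathbf I)^{-1}(\mathbf K^2)_{SS}\big).$$
Expand in $\tau$, using $\mathrm{Tr}\,\mathbf A_{SS}=0$, $\mathrm{Tr}((\mathbf A_{SS})^2)=2e(S)$ and $\mathrm{Tr}((\mathbf A^2)_{SS})=3m$. This gives
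$$\mathrm{MSE}(S)=\frac N2-\frac{(1+3\tau^2)m}4+\frac38\tau^2e(S)+O(\tau^3N),\tag{17}$$
with an absolute constant in the error term.

For some $c_0>0$, it is NP-hard to distinguish cubic graphs with an independent set of size $m$ from those whose independent sets all have size at most $m-c_0N$ [27]. In the first case, some $S$ has $e(S)=0$. In the second, every $S$ has $e(S)\ge c_0N$, because deleting one endpoint of each edge leaves an independent set. For a small constant $\tau$, (17) separates the two optima by $\Omega(N)$. Both are at most $N/2$, which proves (a).

When $k=N$, the MSE depends only on $\mathbf K$ and $\sigma$. The same instances can therefore be placed on a path, with $\mathbf P=\mathbf U^\top\mathbf K\mathbf U$. This proves (b).

Maximum independent set is NP-hard on planar cubic graphs [28]. If $\tau$ is a small constant multiple of $1/N$, then (17) separates $e(S)=0$ from $e(S)\ge1$ by a relative gap of $\Omega(N^{-3})$. This proves (c). ∎

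## 5. Conclusion

We proved that the Laplacian resolvent of every weighted graph with an excluded minor can be split, at every frequency scale, into nearly decoupled blocks of bounded Frobenius norm. This gives an approximation scheme for MSE-optimal sampling with $m=O(k)$, for incoherent low-pass bands with an uncrowded edge and a filtered prior. The scheme covers the critical budget at bounded SNR, and any fixed oversampling ratio at every SNR. It uses no submodularity.

The constants in the running time are very large, so the result settles tractability in this setting but does not replace greedy selection in practice. It remains open whether a multiplicative guarantee is possible at $m=k$ uniformly in the SNR, and whether the coherence and band-edge hypotheses can be removed for narrow bands.
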